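\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem,microtype}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{itemsep=4pt,topsep=5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\title{Reputation and Secret Audits of Past Spending}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much delivery a grant administrator obtains from
audits that it cannot commit to and that the implementing agency cannot
observe. The agency is committed to implementation with probability
$p$ and otherwise values only diverted advances. The administrator has
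an arbitrary finite menu of costly audits, at least one of them
informative, which may err in either direction. Reports are private and
depend on conduct only through whether the agency has ever diverted.
Termination is final. We prove that, as the common discount factor
tends to one, all Nash equilibria have the same limiting path of
implementation. The administrator obtains the fraction
$\int_0^1p^{1-u^2}\,du$ of the first-best surplus, whatever the cost
and accuracy of its audits. This fraction vanishes only logarithmically
as $p$ tends to zero. If free and conclusive tips about past diversion
also arrive at a fixed positive rate, the limiting fraction falls to
$p$ along every sequence of equilibria. Better monitoring can thus
reduce both delivery and the administrator's own value.
\end{abstract}

\section{Introduction}\label{sec:intro}

An administrator that audits a grant recipient hopes for two things: to
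stop paying an agency that misuses its advances, and to make the agency
deliver in the meantime. When the agency cannot see whether an audit
takes place, only the first motive can induce the administrator to pay
for one. Deterrence then arises, if at all, as a by-product of
detection. How much of it arises, and how does the amount depend on the
auditing technology?

\citet{AL2026} study the effects of monitoring technology on a funding
relationship with no transfers and no commitment to future audits. In
their model a single verification program is announced before the
agency acts, and an inspection reveals the current action exactly. They
construct a stationary equilibrium in which cheaper auditing benefits
the administrator but, for priors audited at both costs, lowers
long-run delivery. They also show that the construction fails if audits
can make false accusations, if an intermediate program is added, or if
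the choice of program is concealed. These games are left unsolved, and
the comparisons concern one selected equilibrium.\footnote{We refer to
the version of October 2026. The December version extends the same
construction to operating margins, replacement of the agency, and rare
exact checks outside the program.}

This paper allows errors, menus, and concealment together, and
determines the limiting outcome of every Nash equilibrium as the
players become patient. We keep the types and payoffs of their model.
The administrator privately selects from any finite menu of costly
programs, at least one of which is informative, and privately reads the
reports. We make two further changes. Audits examine the agency's
record, so that the distribution of a report depends on whether any
advance has ever been diverted. A decision to stop funding is final.

Our main result is that the limit does not depend on the menu. Let $p$
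be the probability that the agency is committed and $\beta$ the common
discount factor. When $\beta$ is close to one, the probability that the
project is implemented at date $x/(1-\beta)$ is close to
\[
 p^{\,1-e^{-2x}}
\]
in every equilibrium. The administrator's share of the surplus from
permanent implementation is close to
\begin{equation}
 \Phi(p)=\int_0^1p^{\,1-u^2}\,du.
 \label{eq:Phi}
\end{equation}
Excluding the strategic type at the outset, at no cost, would give the
share $p$. The difference $\Phi(p)-p$ is the value of deterrence, and
it can be much the larger part of the total. A one percent chance of
commitment secures almost thirteen percent of the surplus.

A strategic agency delivers because it is waiting for auditing to thin
out. The longer it waits, the longer it can divert before being caught.
Its indifference between starting dates fixes the rate at which the
detection delay grows. The administrator accepts longer delays only if
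new diversions become rarer, which fixes the rate at which their hazard
declines. The level of the hazard is then determined by the requirement
that strategic agencies eventually start. Cost and accuracy enter none
of these three conditions except through a common scale factor. They
determine the agency's rent and the audit bill, for which we also give
the leading terms.

Our second result concerns information that the administrator does not
have to buy. Suppose that a conclusive tip reveals past diversion with
probability $\xi$ in each period. If $\xi/\sqrt{1-\beta}$ tends to zero,
the main result is unchanged. If it tends to infinity, as it does for
any fixed $\xi>0$, the administrator's share tends to $p$ along every
sequence of equilibria. Tips cap the reward for waiting and so remove
the reason to deliver. In contrast to the comparison in \citet{AL2026},
the administrator loses along with the beneficiaries.

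The paper relates to work on the timing of inspections.
\citet{BHP1963} and \citet{Keller1974} schedule costly checks for a
failure whose distribution is given. The square-root relation between
checking frequency and failure hazard that we use is Keller's.
\citet{DS2015} study detection of an exogenous change with costly noisy
observation. \citet{Diamond1982} solves a zero-sum game in which an
adversary chooses the date of the event and the inspector randomizes a
fixed number of unobservable inspections over a finite interval.
\citet{RZ2002} introduce errors of both kinds into that setting. In our
game the amount of auditing is chosen, the adversary may be absent, and
the inspector benefits from the relationship until misconduct begins.
\citet{VMS2020} and \citet{BK2023} design inspections under commitment,
and in the latter paper shirking leaves lasting evidence.
\citet{Rahman2012} motivates an unobserved monitor by means of a
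mediator and transfers, neither of which is available here.

The paper also relates to reputation with two long-lived players. An
agent that behaves well in order to cheat later appears in
\citet{Sobel1985}, and future inattention rewards current effort in
\citet{BD2021}. Our boundary condition is analogous to the exhaustion of
strategic types in \citet{KW1982} and \citet{AG2000}. With equally
patient players, reputation need not select among equilibria
\citep{CT1997}. \citet{EGMSW2022} obtain a sharp patient limit for the
Markov equilibrium of a termination game with free, manipulable
signals, and \citet{ELO2022} study termination against a thief who may
not exist. In both, observation is exogenous. \citet{Lukyanov2026}
determines behavior in all sequential equilibria of an auditing game
after particular public histories. That more information can weaken
incentives is familiar from \citet{Cremer1995}, and \citet{AK2025}
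obtain such an effect from cheaper oversight. To our knowledge, the
limit \eqref{eq:Phi} and its independence of the monitoring technology
and of equilibrium selection are new.

Section~\ref{sec:model} describes the game.
Section~\ref{sec:equilibrium} states the main theorem and explains it,
and Section~\ref{sec:policy} turns to improvements in monitoring.
Section~\ref{sec:discussion} sets out the limits of the analysis. The
remaining proofs are in the appendix.

\section{The model}\label{sec:model}

\subsection{Projects, audits, and timing}

An administrator and an agency interact in periods $t=0,1,\ldots$ and
share the discount factor $\beta\in(0,1)$. We put $\delta=1-\beta$. With
probability $p\in(0,1)$ the agency is of type $H$ and implements
whenever it is funded. Otherwise it is of type $O$ and may implement or
divert. Only the agency knows its type.

Each advance costs the administrator $k>0$. An implemented project is
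worth $b>k$ to the administrator and nothing to type $O$. A diverted
advance is worth nothing to the administrator and $R>0$ to type $O$.
The first-best surplus is thus $b-k$ per period. We call the agency's
record \emph{tainted} in period $t$ if it has diverted in some period
$s\leq t$, and \emph{clean} otherwise.

There is a finite menu of audit programs. Program $j$ costs $c_j>0$ and
produces a report in a finite set. Conditional on all earlier events,
the report has distribution $Q_j^0$ if the record is clean and $Q_j^1$
if it is tainted. Our only assumption on these distributions is that
\begin{equation}
 Q_j^0\neq Q_j^1\quad\text{for at least one }j.
 \label{eq:informative}
\end{equation}
In particular, every report may be possible under both records. Each
period of an ongoing relationship has three stages.
\begin{enumerate}
\item The administrator either terminates, which gives both players
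zero from then on, or funds the project. If it funds, it privately
chooses one program or none.
\item The agency implements or diverts.
\item If a program was chosen, the administrator privately observes its
report.
\end{enumerate}
The agency observes its own actions and whether funding continues. The
administrator observes its own choices and the reports, but not its
payoffs. There are no messages or transfers.

A leading example is a menu of \emph{exact inspections}. Program $j$
then results in an inspection with probability $\tau_j\in(0,1]$,
whatever the record. An inspection reveals whether the record is
tainted, and otherwise the report states that none took place. This is
the technology of \citet{AL2026} applied to all advances to date.

\subsection{Strategies and equilibrium}

We consider all Nash equilibria in mixed strategies. Since the agency
learns nothing while funding continues, its pure strategy is a sequence
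of actions. Each player's set of pure strategies is a countable product
of finite sets, and discounting makes payoffs continuous in the product
topology. A game with compact metric strategy sets and continuous
payoffs has a mixed equilibrium \citep{Glicksberg1952}, so an
equilibrium exists for every $\beta$.

Let $S$ be the first date at which the agency's sequence prescribes
diversion, with $S=\infty$ if there is none, as for type $H$. Let $\nu$
be the first period without funding and $c_t$ the audit cost paid in
period $t$. Given the administrator's strategy, the distribution of its
history depends on the agency's sequence only through $S$. We write
$\PP_s$ and $\E_s$ for probabilities and expectations when $S=s$, so
that $\PP_\infty$ describes a permanently clean record. The measures
$\PP_s$ and $\PP_\infty$ agree on everything up to and including the
administrator's choice in period $s$. Without a subscript, $\PP$ and
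$\E$ also average over the agency's type and strategy.

Define
\begin{equation}
 U(s)=\sum_{t\geq s}\beta^t\,\PP_s(\nu>t),\qquad U(\infty)=0,\qquad
 U^*=\sup_sU(s).
 \label{eq:U}
\end{equation}
A sequence with first diversion at $s$ gives type $O$ at most $RU(s)$.
Equality holds exactly when it almost surely diverts every advance
received from $s$ on. In equilibrium, therefore, type $O$ behaves in
this way, $U(S)=U^*$ almost surely conditional on $O$, and its value is
$W=RU^*$.

For any strategy of the administrator, define the loss
\begin{equation}
 \ell(s)=(b-k)\sum_{t<s}\beta^t\,\PP_\infty(\nu\leq t)
        +\E_s\sum_{t\geq0}\beta^tc_t+kU(s).
 \label{eq:loss}
\end{equation}
Its three nonnegative terms are the costs of mistaken termination, of
audits, and of advances paid to an agency with a tainted record.
Against any sequence with first diversion at $s$, the administrator
receives at least $(b-k)(1-\beta^s)/\delta-\ell(s)$. Equality holds if
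all advances from $s$ on are diverted. Its equilibrium value $V$
consequently satisfies
\begin{equation}
 \delta V=(b-k)\,\E[1-\beta^S]-\delta L,\qquad
 L:=\E\,\ell(S)\leq\E\,\ell'(S),
 \label{eq:value}
\end{equation}
where $\ell'$ is the loss from any alternative strategy. The inequality
requires no assumption about the agency's behavior at dates that are
not reached in equilibrium.

\section{Equilibrium diversion and verification}\label{sec:equilibrium}

\subsection{The cost index and the limiting outcome}

The menu enters our results through one number. A \emph{plan} of length
$n$ is a possibly randomized strategy of the administrator for periods
$0,\ldots,n-1$. We refer to its termination decision as an
\emph{alarm}. Its cost, false-alarm probability, and total detection
delay are
\begin{equation}
 C=\E_\infty\sum_{t<n}c_t,\qquad
 \alpha=\PP_\infty(\nu<n),\qquad
 Z=\sum_{s=0}^{n-1}\sum_{t=s}^{n-1}\PP_s(\nu>t).
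 \label{eq:plan}
\end{equation}
For $\eta\in(0,1/2)$, call the plan \emph{$\eta$-admissible} if
$\alpha\leq\eta^2$ and $Z\leq\eta n^2$. The second condition says that
the average delay is at most a fraction $\eta$ of the plan's length.
Let $\Gamma(\eta)$ be the infimum of $C$ over $\eta$-admissible plans of
all lengths, and set
\begin{equation}
 K=\liminf_{\eta\downarrow0}\,\eta\,\Gamma(\eta).
 \label{eq:K}
\end{equation}
Informally, keeping the average detection delay at a large value $D$
costs $K/D$ per period. The index depends on the menu alone.

\begin{proposition}\label{prop:index}
Under \eqref{eq:informative}, $\frac12\min_jc_j\leq K<\infty$. For a
menu of exact inspections, $K=\frac12\min_j(c_j/\tau_j)$.
\end{proposition}

The proof is in Appendix~\ref{app:plans}. We can now state the main
result.

\begin{theorem}\label{thm:main}
In the game of Section~\ref{sec:model}, fix $p,b,k,R$ and a menu
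satisfying \eqref{eq:informative}. Take any sequence $\delta\to0$ and
any Nash equilibrium for each $\delta$. The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item Let $t$ vary with $\delta$ so that $\delta t\to x\in[0,\infty)$.
Then $\PP(S>t)$, the probability of funding in period $t$, and the
probability of implementation in period $t$ all converge to
\begin{equation}
 p^{\,1-e^{-2x}}.
 \label{eq:law}
\end{equation}
The probability that type $H$ has lost funding by period $t$ tends to
zero.
\item The administrator's value satisfies $\delta V\to(b-k)\Phi(p)$.
\item Let
\begin{equation}
 w^*=\sqrt{\frac{K}{2k\log(1/p)}}.
 \label{eq:w}
\end{equation}
Then $\sqrt\delta\,W\to Rw^*$ and
$\sqrt\delta\;\E\sum_t\beta^tc_t\to k(1-p)w^*$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} gives the proof. Because the sequence of
equilibria is arbitrary, convergence is uniform over the equilibrium
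set. No stationarity or restriction on beliefs is imposed, and the
administrator's decisions may depend on its whole private history.

\subsection{The incentive to wait}

An informal calculation explains the formulas. Let $D_t$ be the
expected detection delay for a diversion that begins at $t$, and $h_t$
the probability that an agency with a clean record begins at $t$. If
type $O$ is indifferent among starting dates, then $\beta^tD_t=U^*$.
The delay must grow at the rate of interest.

The administrator takes $h_t$ as given, since its audits are not
observed. It balances the audit cost $K/D_t$ against the expected cost
$kh_tD_t$ of wasted advances. Hence
\[
 h_t=\frac{K}{kD_t^2}=\frac{K}{k(U^*)^2}\,\beta^{2t}.
\]
The hazard declines at twice the rate of interest under any technology.
Finally, type $O$ earns nothing unless it diverts. The fraction of
agencies that never start must therefore be $p$, so that
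$\sum_th_t\approx\log(1/p)$. This gives
$h_t\approx2\delta\log(1/p)\,\beta^{2t}$, from which \eqref{eq:law} and
\eqref{eq:w} follow.

The calculation presumes a smooth hazard, indifference at every date,
and negligible false accusations. None of these can be assumed of an
arbitrary equilibrium. The proof instead bounds the administrator's
loss from both sides. The agency's option to start at any date implies
a minimum audit bill. The administrator's option to adopt any profile
of delays implies a maximum loss. The two bounds are compatible only if
the limiting distribution of $\delta S$ is the one in \eqref{eq:law}.

\subsection{The value of reputation and of commitment}

Jensen's inequality gives $\Phi(p)\geq p^{2/3}>p$. The substitution
$z=(1-u)\log(1/p)$ and dominated convergence give
\begin{equation}
 \Phi(p)\sim\frac1{2\log(1/p)}\qquad\text{as }p\downarrow0.
 \label{eq:smallp}
\end{equation}
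For small $p$, nearly all of the administrator's limiting value
therefore comes from projects delivered by strategic agencies. Some
values are
\[
 \begin{array}{c|ccc}
 p&0.5&0.1&0.01\\ \hline
 \Phi(p)&0.644&0.279&0.128.
 \end{array}
\]
For comparison, consider the equilibrium of \citet{AL2026} with program
cost $c$. As $\delta\to0$, its normalized value tends to
$pb(b-k-c)/(b-c)$ if $p<1-c/b$ and to $pb-k$ otherwise. Both are below
$p(b-k)$. This compares two different institutions, since their audits
are announced and concern only the current project.

The remaining shortfall $1-\Phi(p)$ is due to the lack of commitment.

\begin{proposition}\label{prop:commitment}
Suppose that \eqref{eq:informative} holds and that the administrator can
commit publicly to a mixed strategy whose realizations remain private.
For every $\varepsilon>0$ and all sufficiently small $\delta$, some
commitment gives $\delta V\geq b-k-\varepsilon$ against every best
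response of the agency.
\end{proposition}

The commitment used in Appendix~\ref{app:commitment} audits until a
distant date and funds unconditionally afterwards. A discretionary
administrator could not keep this promise, because it would want to
audit once strategic agencies had begun to collect their reward.

\section{Audit cost, accuracy, and outside information}\label{sec:policy}

\subsection{Changes in the menu}

By Theorem~\ref{thm:main}, replacing one menu satisfying
\eqref{eq:informative} by another changes neither the limiting path of
implementation nor the limiting normalized value. This covers cheaper
audits, more accurate audits, and additional programs. Such reforms act
on quantities of order $\delta^{-1/2}$, whereas the value is of order
$\delta^{-1}$. Multiplying all audit costs by $\gamma>0$, for example,
multiplies $K$ by $\gamma$. To leading order, it multiplies both the
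discounted amount diverted and the discounted audit bill by
$\sqrt\gamma$.

False accusations do not affect the limit because a suspicious report
can be followed by further audits. A sequential test clears an innocent
agency quickly on average, while making its termination as unlikely as
desired. Noise therefore affects the price of detection, which is
recorded in $K$.

\subsection{Why free information can reduce the administrator's value}

Now add an outside source of information. At the end of each funded
period in which the record is tainted, the administrator privately
receives a \emph{tip} with probability $\xi\in(0,1]$, independently of
everything else. A tip is free, says only that the record is tainted,
and never arrives when it is clean. The administrator may ignore it.
Existence of equilibrium and \eqref{eq:U}--\eqref{eq:value} hold as
before. We let $\xi$ depend on $\delta$ and continue to define $K$ from
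the menu without tips.

\begin{theorem}\label{thm:tips}
Fix $p,b,k,R$ and a menu satisfying \eqref{eq:informative}. Take any
sequence of Nash equilibria of the game with tips as $\delta\to0$.
\begin{enumerate}[label=(\roman*)]
\item If $\xi/\sqrt\delta\to0$, all conclusions of
Theorem~\ref{thm:main} hold.
\item If $\xi/\sqrt\delta\to\infty$, then $\delta V\to p(b-k)$. If also
$\delta t\to x\in(0,\infty)$, the probability of implementation in
period $t$ tends to $p$.
\end{enumerate}
In particular, for fixed $\xi>0$ and all sufficiently small $\delta$,
the administrator is strictly worse off in every equilibrium with tips
than in every equilibrium without them.
\end{theorem}

Appendix~\ref{app:tips} contains the proof. Purchased information thins
out as the administrator grows more confident, and the agency delivers
in anticipation of this. Tips keep arriving however confident the
administrator becomes. In case (ii), an agency that waits can expect at
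most $1/\xi$ diverted advances, and it can obtain almost as many near
the beginning of the relationship. Strategic agencies then start early
and are soon excluded. The administrator loses the projects they would
have delivered. The conclusion includes $\xi=1$, under which the first
diversion is discovered at once and for free.

\section{Discussion and conclusion}\label{sec:discussion}

With secret audits of a lasting record and final termination, the
limiting amount of deterrence between equally patient players is
determined by the agency's initial reputation. The audit menu determines
how much is diverted and how much is spent on detection. Free conclusive
tips arriving at a fixed rate eliminate deterrence in the limit.

The assumption on evidence is used to reduce the agency's choice to a
starting date. The same reduction holds in two other settings. In the
first, audits examine only the current project, but an agency that has
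diverted can no longer implement. The proofs apply without change. In
the second, exact inspections reveal the entire history of actions and
any finding of diversion ends funding by rule. The proofs again apply,
because obeying the rule can only lower the loss \eqref{eq:loss}.

We have not solved the concealed game in which evidence expires and the
agency can alternate between implementation and diversion. The
administrator may then want to keep an agency that has diverted, and
the reduction fails. Nor do the results cover reports that depend in a
general way on the amount diverted, temporary suspension, communication,
unequal discount factors, or legitimate income for the agency. They are
limits for a fixed menu and prior over horizons of order $1/\delta$. We
do not claim uniqueness of equilibrium at a given discount factor.

Within these bounds, the model separates two reforms that might both be
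described as better monitoring. Improving audits that the administrator
must choose to buy leaves limiting delivery unchanged. Supplying
conclusive information regardless of that choice can lower delivery and
the value of the relationship together.

\appendix
\section{Tests and plans}\label{app:plans}

\subsection{A sequential test}

We use a truncated one-sided sequential test in the spirit of
\citet{Wald1945}. By \eqref{eq:informative}, there are a program, with
cost $\hat c$, and a set $B$ of reports whose probabilities under clean
and tainted records satisfy $q_0<q_1$. Put
$\rho=\exp\{-(q_1-q_0)^2/2\}$. For $\varepsilon\in(0,1/2]$, let
$m_0(\varepsilon)$ be the least positive integer $m$ with
$\rho^m/(1-\rho)\leq\varepsilon$. Thus
$m_0(\varepsilon)=O(\log(1/\varepsilon))$.

For $m_1\geq m_0(\varepsilon)$, the \emph{$(\varepsilon,m_1)$-test}
uses this program in consecutive periods. It stops and \emph{clears} the
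agency after the first $m\in[m_0(\varepsilon),m_1]$ for which the
fraction of its $m$ reports lying in $B$ is at most $(q_0+q_1)/2$. If
there is no such $m$, it \emph{condemns} the agency after $m_1$ reports.

\begin{lemma}\label{lem:test}
If the record is clean throughout, the test condemns with probability
at most $\rho^{m_1}$ and has expected cost at most
$\hat c\,(m_0(\varepsilon)+1)$. If the record is tainted throughout, it
clears with probability at most $\varepsilon$.
\end{lemma}

\begin{proof}
The mean of $m$ independent Bernoulli variables deviates from its
expectation by at least $\Delta$ in a given direction with probability
at most $e^{-2m\Delta^2}$ \citep{Hoeffding1963}. For
$\Delta=(q_1-q_0)/2$ this bound is $\rho^m$. Under a clean record, the
probability of not being cleared after $m\geq m_0$ reports is thus at
most $\rho^m$. The expected number of reports is at most
$m_0+\sum_{m\geq m_0}\rho^m\leq m_0+1$. Under a tainted record, the
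probability of being cleared is at most
$\sum_{m\geq m_0}\rho^m\leq\varepsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:index}}

Take an $\eta$-admissible plan and let $N$ be its number of audits. A
history through the choice in period $t$ with no audit in periods
$s,\ldots,t-1$ is equally likely under $\PP_s$ and $\PP_\infty$. Hence
\[
 \PP_s(\nu>t)\geq
 \PP_\infty(\nu\geq n\text{ and no audit in }s,\ldots,t-1),
 \qquad s\leq t<n.
\]
The audits divide $\{0,\ldots,n-1\}$ into at most $N+1$ intervals, each
ending at an audit or at $n-1$. At least $n^2/(2(N+1))$ pairs $s\leq t$
lie in a common interval. By the Cauchy--Schwarz inequality,
\[
 \eta n^2\geq Z\geq\frac{n^2}{2}\,
 \E_\infty\frac{\ind_{\{\nu\geq n\}}}{N+1}
 \geq\frac{n^2(1-\eta^2)^2}{2(\E_\infty N+1)}.
\]
Thus $\eta\,\E_\infty N\geq(1-\eta^2)^2/2-\eta$. Since
$C\geq\min_jc_j\cdot\E_\infty N$, we obtain $K\geq\frac12\min_jc_j$. For
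exact inspections, the same argument applies with $N$ the number of
realized inspections, because an unsuccessful attempt is equally likely
under both records. In that case
$C\geq\min_j(c_j/\tau_j)\,\E_\infty N$, which gives
$K\geq\frac12\min_j(c_j/\tau_j)$.

For finiteness, let $r=\lceil3/\eta\rceil$ and choose
$m_1\geq m_0(1/2)$ with $r\rho^{m_1}\leq\eta^2$. Divide $n=rm_1$
periods into $r$ equal intervals. Open each with a $(1/2,m_1)$-test and
raise the alarm after a condemnation. Then $\alpha\leq\eta^2$. A
diversion waits fewer than $m_1$ periods for the next interval, and each
test from then on condemns with probability at least $1/2$. Therefore
$Z\leq3m_1n\leq\eta n^2$. The cost is at most
$r\hat c\,(m_0(1/2)+1)$, so $K<\infty$.

For exact inspections, take $r=\lfloor1/(2\eta)\rfloor+1$ equal
intervals. From the start of each, use a program minimizing
$c_j/\tau_j$ until an inspection occurs or the interval ends, and raise
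the alarm after an adverse finding. Then $\alpha=0$ and
$C\leq r\min_j(c_j/\tau_j)$. As the intervals lengthen,
$Z/n^2\to1/(2r)<\eta$. Hence
$\eta\Gamma(\eta)\leq(\frac12+\eta)\min_j(c_j/\tau_j)$, which completes
the proof.

\section{The limiting outcome}\label{app:main}

\subsection{What the administrator can guarantee}

Call $d:[0,\infty)\to(0,\infty)$ a \emph{delay profile} if it is
continuous and eventually constant. Define
\begin{equation}
 \lambda_d(y)=K\int_0^y\frac{e^{-x}}{d(x)}\,dx+ke^{-y}d(y),
 \label{eq:lambda}
\end{equation}
with the last term equal to zero at $y=\infty$. This function is
continuous on $[0,\infty]$.

\begin{lemma}\label{lem:upper}
Fix a delay profile $d$ and $\varepsilon>0$. For all sufficiently small
$\delta$, the administrator has a strategy whose loss satisfies
$\sqrt\delta\,\ell(s)\leq\lambda_d(\delta s)+\varepsilon$ for every
$s\in\{0,1,\ldots,\infty\}$.
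\end{lemma}

\begin{proof}
Fix $\eta\in(0,1/2)$ and an $\eta$-admissible plan of length $n$ with
cost $C\leq\Gamma(\eta)+1$. Both are held fixed as $\delta\to0$. We
stretch this plan over time and repeat it with a random phase. Put
$\bar d=\max d$ and extend $d$ to negative arguments by the value
$d(0)$.

\emph{The strategy.} The administrator privately draws $\omega$
uniformly from $[0,n)$. For real $t$, define
\[
 \sigma(t)=\frac{d(\delta t)}{\eta n\sqrt\delta},\qquad
 \varphi(t)=\omega+\int_0^t\frac{du}{\sigma(u)}.
\]
A \emph{slot} is a set of integer dates on which
$\lfloor\varphi\rfloor$ takes a given value, and its \emph{position} is
that value modulo $n$. A \emph{cycle} consists of consecutive slots with
positions $0,\ldots,n-1$. For each date $s$, the position of the slot
containing $s$ is uniformly distributed. A cycle lasts
$O(\delta^{-1/2})$ periods, and $d$ is uniformly continuous and bounded
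away from zero. Every slot in the cycle containing $s$ therefore has
length $(1+o(1))\sigma(s)$. Here and below, error terms are uniform in
$s$ and $\omega$.

In each cycle the administrator runs a fresh copy of the plan, assigning
period $i$ of the plan to the slot with position $i$. The plan decides
at the start of the slot, and any program it selects is used on the
slot's last date. An alarm stops the plan for the rest of the cycle but
does not end funding. A slot opens with one $(\eta^2,m_1)$-test if it is
the first of its cycle or if the alarm is raised in it. Here $m_1$ is
the least integer with $m_1\geq m_0(\eta^2)$ and
$\rho^{m_1}\leq\delta^2$. Since $m_1=O(\log(1/\delta))$, for small
$\delta$ a test ends before the last date of its slot. Reports from
tests are not passed to the plan. Funding ends when a test condemns. For
the part of the first cycle that precedes date zero, the administrator
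simulates the plan with clean reports and omits any test that would
begin there.

\emph{Mistaken termination.} Lemma~\ref{lem:test} gives
\begin{equation}
 \PP_\infty(\nu\leq t)\leq(t+1)\delta^2.
 \label{eq:false}
\end{equation}
The first term of \eqref{eq:loss} is thus at most $b-k$.

\emph{Delay.} Fix $s<\infty$. For the purpose of an upper bound, let the
procedure keep running after a condemnation. Suppose that the slot
containing $s$ has position $i$. The current copy of the plan then
receives clean reports before its period $i$ and tainted reports from
period $i$ on. Let $\tilde\nu$ be the plan period in which it raises the
alarm, with $\tilde\nu=\infty$ if it never does. Count the slots,
starting with the one that contains $s$, that elapse before a later slot
opens with a test. If $\tilde\nu\leq i$, which has probability at most
$\eta^2$, the count is at most $n$. Otherwise it equals
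$\sum_{t=i}^{n-1}\ind_{\{\tilde\nu>t\}}$. Averaging over the uniform
position $i$, the expected count is at most
\[
 Z/n+\eta^2n\leq(\eta+\eta^2)n.
\]
All these slots lie in the cycle containing $s$. Each test from then on
clears with conditional probability at most $\eta^2$, and the next test
begins at most $n$ slots later. The expected number of such clearances
before a condemnation is at most $\eta^2/(1-\eta^2)\leq2\eta^2$. Hence
\begin{align}
 \E_s(\nu-s)^+
 &\leq(1+o(1))(\eta+\eta^2)n\sigma(s)
       +2\eta^2n(\max\sigma+1)+m_1\notag\\
 &\leq\delta^{-1/2}\{d(\delta s)+3\eta\bar d+o(1)\}.
 \label{eq:delay}
\end{align}
Moreover, $U(s)\leq\beta^s\,\E_s(\nu-s)^+$ and
$\beta^s\leq e^{-\delta s}$.

\emph{Audit costs.} Costs before $s$ have the same distribution as under
$\PP_\infty$. Given $\omega$, the expected cost of a cycle under
$\PP_\infty$ is at most
\[
 C'=C+2\hat c\,(m_0(\eta^2)+1).
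\]
The integral of $1/(n\sigma)$ over the real interval corresponding to a
cycle is one, and $e^{-\delta t}$ varies by a factor $1+o(1)$ on that
interval. Counting separately the cycles containing $0$ and $s$, we find
that expected discounted costs before $s$ are at most
\[
 C'\left\{2+(1+o(1))\int_0^s\frac{e^{-\delta t}}{n\sigma(t)}\,dt\right\}
 =\frac{\eta C'}{\sqrt\delta}\int_0^{\delta s}\frac{e^{-x}}{d(x)}\,dx
  +o(\delta^{-1/2}).
\]
This includes $s=\infty$. A cycle contains at most $n+2m_1$ audits, and
each cycle beginning after $s$ opens with a test that condemns with
probability at least $3/4$. Expected costs from $s$ on are therefore
$O(\log(1/\delta))$.

Adding the three terms of \eqref{eq:loss} gives
\[
 \sqrt\delta\,\ell(s)\leq\lambda_d(\delta s)
 +\frac{|\eta C'-K|}{\min d}+3k\eta\bar d+o(1).
\]
Along a sequence $\eta\downarrow0$ attaining the lower limit in
\eqref{eq:K}, we have $\eta C'\to K$, because $\eta\,m_0(\eta^2)\to0$.
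Choose first $\eta$ and then $\delta$ sufficiently small.
\end{proof}

\subsection{What it costs to limit the agency's rent}

For a strategy of the administrator and $y\in[0,\infty]$, let
\[
 A_\delta(y)=\sqrt\delta\sum_{t<y/\delta}\beta^t\,\E_\infty c_t.
\]

\begin{lemma}\label{lem:lower}
Fix $w>0$ and a sequence of strategies with $\delta\to0$. Suppose that
$U^*\leq w/\sqrt\delta$ for all small $\delta$ and that
$\PP_\infty(\nu\leq T/\delta)\to0$ for every finite $T$. Then, for every
finite $y$,
\[
 \liminf A_\delta(y)\geq\frac Kw\int_0^ye^{-2x}\,dx.
\]
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1/2)$. Starting at zero, divide time into consecutive
blocks, giving the block that starts at $u$ the length
\[
 n=n(u)=\left\lceil\frac{(1+\eta)w\beta^{-u}}{\eta\sqrt\delta}
        \right\rceil.
\]
Consider the blocks contained in $[0,y/\delta)$. Their lengths are of
order $\delta^{-1/2}$, and they cover all but $O(\delta^{-1/2})$ of the
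dates in this interval. Uniformly over them, $\beta^n\to1$ and
$\pi:=\PP_\infty(\nu\geq u)\to1$.

Each block defines a plan. Draw the administrator's pure strategy and
its history before $u$ from $\PP_\infty(\,\cdot\mid\nu\geq u)$, and
follow the continuation for $n$ periods. For $s\geq u$, the initial draw
has the same distribution under $\PP_s$. The plan's false-alarm
probability is at most $\PP_\infty(\nu<u+n)/\pi$, which tends to zero.
Its total delay is
\[
 Z=\frac1\pi\sum_{s=u}^{u+n-1}\sum_{t=s}^{u+n-1}\PP_s(\nu>t)
 \leq\frac{n\beta^{-u-n}U^*}{\pi}
 \leq\frac{\beta^{-n}}{(1+\eta)\pi}\,\eta n^2.
\]
For small $\delta$, all these plans are thus $\eta$-admissible. The
expected discounted cost of the block under $\PP_\infty$ is at least
\[
 \beta^{u+n}\pi\,\Gamma(\eta)
 =(1+o(1))\frac{\eta\Gamma(\eta)\sqrt\delta}{(1+\eta)w}
  \sum_{t=u}^{u+n-1}\beta^{2t}.
\]
Summing over blocks yields
\[
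 \liminf A_\delta(y)\geq
 \frac{\eta\Gamma(\eta)}{(1+\eta)w}\int_0^ye^{-2x}\,dx.
\]
Let $\eta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By compactness, every subsequence has a further subsequence along which
$\sqrt\delta\,U^*\to w\in[0,\infty]$ and $\delta S$ converges in
distribution to a random variable $X$ with values in $[0,\infty]$. It
suffices to establish the stated limits along such a subsequence. Let
$\mu$ be the distribution of $X$ restricted to $[0,\infty)$, and put
$M(x)=\PP(X>x)$. Since $\PP(S=\infty)\geq p$ and $\{\infty\}$ is closed,
we have $M\geq p$ and $\mu([0,\infty))\leq1-p$.

\emph{Step 1: the upper bound.} By \eqref{eq:value},
Lemma~\ref{lem:upper}, and the continuity of $\lambda_d$, every delay
profile satisfies
\begin{equation}
 \limsup\sqrt\delta\,L\leq\E\,\lambda_d(X)
 =K\int_0^\infty\frac{M(x)e^{-x}}{d(x)}\,dx
  +k\int e^{-x}d(x)\,\mu(dx).
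 \label{eq:upper}
\end{equation}
In particular, $L=O(\delta^{-1/2})$. The last term of \eqref{eq:loss}
contributes $k(1-p)U^*$ to $L$, so $w<\infty$. The first term
contributes at least $p(b-k)\sum_t\beta^t\PP_\infty(\nu\leq t)$. Keeping
only the dates $t\geq T/\delta$, we obtain
\begin{equation}
 \PP_\infty(\nu\leq T/\delta)=O(\sqrt\delta)
 \qquad\text{for every finite }T.
 \label{eq:retention}
\end{equation}

\emph{Step 2: the lower bound.} Retaining only audit costs before $S$
and the last term of \eqref{eq:loss} gives
\[
 \sqrt\delta\,L\geq\E A_\delta(\delta S)+k(1-p)\sqrt\delta\,U^*.
\]
Lemma~\ref{lem:lower} applies with any $w'>w$. By Skorokhod's
representation theorem, we may suppose that $\delta S\to X$ almost
surely. For each $y<X$, we eventually have
$A_\delta(\delta S)\geq A_\delta(y)$. Fatou's lemma then gives
\begin{equation}
 \liminf\E A_\delta(\delta S)\geq\frac K{w'}\,\E\int_0^Xe^{-2x}\,dx
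 =\frac K{w'}\int_0^\infty M(x)e^{-2x}\,dx.
 \label{eq:auditbill}
\end{equation}
The right side is at least $Kp/(2w')$, while $\sqrt\delta\,L$ is
bounded. Hence $w>0$. Letting $w'\downarrow w$,
\begin{equation}
 \liminf\sqrt\delta\,L\geq
 \frac Kw\int_0^\infty M(x)e^{-2x}\,dx+kw(1-p).
 \label{eq:lower}
\end{equation}

\emph{Step 3: comparing the bounds.} Let $\psi$ be a continuous function
on $[0,\infty)$ with compact support, and let
$|\theta|\max|\psi|\leq1/2$. Apply \eqref{eq:upper} to
\[
 d(x)=we^{\min\{x,T\}}\bigl(1+\theta\psi(x)\bigr)
\]
and let $T\to\infty$. Dominated convergence applies because
$e^{-x}/d(x)\leq2e^{-x}/w$ and $e^{-x}d(x)\leq2w$. We obtain
\begin{equation}
 \limsup\sqrt\delta\,L\leq f(\theta):=
 \frac Kw\int_0^\infty\frac{M(x)e^{-2x}}{1+\theta\psi(x)}\,dx
 +kw\int\bigl(1+\theta\psi(x)\bigr)\,\mu(dx).
 \label{eq:f}
\end{equation}
Comparing $f(0)$ with \eqref{eq:lower} gives
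$\mu([0,\infty))\geq1-p$, and hence equality. The right side of
\eqref{eq:lower} is therefore $f(0)$. It follows that
$\sqrt\delta\,L\to f(0)$ and that $f$ is minimized at $\theta=0$. The
condition $f'(0)=0$ for every $\psi$ says that
\begin{equation}
 \mu(dx)=\frac{K}{kw^2}\,M(x)e^{-2x}\,dx.
 \label{eq:density}
\end{equation}
Thus $\mu$ has no atoms, including at zero. Since $M(x)=1-\mu([0,x])$,
\[
 M(x)=\exp\left\{-\frac{K}{2kw^2}\bigl(1-e^{-2x}\bigr)\right\}.
\]
The total mass of $\mu$ is $1-p$, so $K/(2kw^2)=\log(1/p)$. Therefore
$w=w^*$ and $M(x)=p^{1-e^{-2x}}$.

\emph{Step 4: outcomes and values.} Let $\delta t\to x<\infty$.
Continuity of $M$ and $M(0)=1$ give $\PP(S>t)\to M(x)$, and
\eqref{eq:retention} gives the claim about type $H$. The probability of
implementation is $\PP(S>t)\PP_\infty(\nu>t)$, which also tends to
$M(x)$. The probability of funding exceeds it by $\PP(S\leq t<\nu)$. For
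any $\varepsilon>0$,
\[
 \PP(S\leq t<\nu)\leq\PP(t-\varepsilon/\delta<S\leq t)
 +\frac{\delta\,\E U(S)}{\varepsilon\beta^t},
\]
because an agency with $S\leq t-\varepsilon/\delta$ that is funded at
$t$ has received at least $\varepsilon/\delta$ advances since starting.
The last term tends to zero. The preceding term has a limit that
vanishes with $\varepsilon$. This proves (i).

Since $\delta L\to0$, equation \eqref{eq:value} gives
\[
 \delta V\to(b-k)\,\E[1-e^{-X}]
 =(b-k)\int_0^\infty e^{-x}M(x)\,dx=(b-k)\Phi(p),
\]
where the last step substitutes $u=e^{-x}$. This proves (ii).

The limit of $\sqrt\delta\,W$ follows from $W=RU^*$. Integrating
\eqref{eq:density} shows that each term of $f(0)$ equals $k(1-p)w^*$. By
\eqref{eq:auditbill}, the audit bill multiplied by $\sqrt\delta$ has
lower limit at least $k(1-p)w^*$. It is at most
$\sqrt\delta\,\{L-k(1-p)U^*\}$, which converges to the same number. This
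proves (iii).

\section{Commitment and outside information}

\subsection{Proof of Proposition~\ref{prop:commitment}}
\label{app:commitment}

Fix $T>0$ and put $n=\lceil(T+1)/\delta\rceil$. The administrator
follows the strategy constructed in Lemma~\ref{lem:upper}, with
$d\equiv1$ and tolerance $1$, before date $n$. If it has not terminated
by then, it funds forever without audits.

For $s\leq T/\delta$, inequality \eqref{eq:delay} and Markov's
inequality give $\PP_s(\nu\geq n)=O(\sqrt\delta)$. Advances before $n$
and advances from $n$ on therefore each contribute $O(\delta^{-1/2})$ to
$U(s)$, uniformly in $s\leq T/\delta$. By \eqref{eq:false},
$\delta U(n)\to e^{-T-1}$. For small $\delta$, every best response thus
has $S>T/\delta$. The first two terms of \eqref{eq:loss} are no larger
than under the unmodified strategy, so they are $O(\delta^{-1/2})$. The
third is at most $k\beta^S/\delta$. Since $\beta^S\leq e^{-T}$,
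\[
 \delta V\geq(b-k)(1-e^{-T})-ke^{-T}-O(\sqrt\delta).
\]
It suffices to choose $T$ with $be^{-T}<\varepsilon$.

\subsection{Proof of Theorem~\ref{thm:tips}}\label{app:tips}

\emph{Part (i).} Lemma~\ref{lem:upper} remains valid because the
administrator can ignore tips. In Lemma~\ref{lem:lower}, define the plan
for a block by following the strategy as if no tip arrived. Its cost and
false-alarm probability are as before, since there are no tips under
$\PP_\infty$. Whatever the starting date within the block, no tip
arrives in the block with probability at least $(1-\xi)^n$. The bound on
$Z$ is therefore multiplied by at most $(1-\xi)^{-n}$. This factor tends
to one because $n=O(\delta^{-1/2})$. Hence Lemma~\ref{lem:lower} also
holds, and the proof of Theorem~\ref{thm:main} applies unchanged.

\emph{Part (ii).} Put $a=\beta(1-\xi)$. The strategy that never audits
and terminates after the first tip has loss
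$k\beta^s/(1-a)\leq k/\xi$. Thus $L\leq k/\xi$. The contribution of type
$H$ to $L$ then shows that, for every finite $T$,
\begin{equation}
 \PP_\infty(\nu\leq T/\delta)=O(\delta/\xi),\qquad
 \E_\infty[\text{number of audits before }T/\delta]=O(1/\xi).
 \label{eq:fewaudits}
\end{equation}

We first bound $U^*$ from above. Modify the equilibrium strategy by
terminating immediately after the first tip. The first term of
\eqref{eq:loss} is unchanged and the second does not rise. The quantity
$U(s)$ is replaced by some $U'(s)\leq\min\{U(s),\beta^s/(1-a)\}$. By
\eqref{eq:value}, $U'(S)=U(S)$ almost surely. Hence
\begin{equation}
 (1-a)U^*\leq\beta^S\qquad\text{almost surely conditional on }O.
 \label{eq:cap}
\end{equation}

For a lower bound, fix $\varepsilon>0$ and put
$n=\lceil\varepsilon/\delta\rceil$ and
$m=\lceil1/(\varepsilon\xi)\rceil$. Then $m\leq n$ for small $\delta$.
Each date lies in at most $m$ of the windows $\{s,\ldots,s+m-1\}$ with
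$0\leq s<n$. By \eqref{eq:fewaudits}, one of these windows contains an
audit with $\PP_\infty$-probability at most
$(m/n)\,O(1/\xi)=O(\delta/\xi^2)$, which tends to zero. For its starting
date $s$, and uniformly over $t$ in the window,
\begin{align*}
 \PP_s(\nu>t)
 &\geq(1-\xi)^{t-s}\,
   \PP_\infty(\nu>t\text{ and no audit in }s,\ldots,t-1)\\
 &=(1-\xi)^{t-s}(1-o(1)).
\end{align*}
Consequently,
\[
 (1-a)U^*\geq(1-a)U(s)\geq(1-o(1))\,\beta^n(1-a^m)
 \geq e^{-\varepsilon}(1-e^{-1/\varepsilon})-o(1).
\]
Since $\varepsilon$ is arbitrary, \eqref{eq:cap} implies that
$\beta^S\to1$, and so $\delta S\to0$, in probability conditional on $O$.
As $\delta L\leq k\delta/\xi\to0$, equation \eqref{eq:value} gives
$\delta V\to p(b-k)$. If $\delta t\to x\in(0,\infty)$, then
$\PP(S>t)\PP_\infty(\nu>t)\to p$ by \eqref{eq:fewaudits}.

The final statement of the theorem follows from $\Phi(p)>p$, because
both limits hold along every sequence of equilibria.

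\begin{thebibliography}{99}

\bibitem[Ablyatifov and Lukyanov(2026)]{AL2026}
Ablyatifov, E. and G. Lukyanov (2026). Reputation and delegated public
spending. arXiv:2509.03087, version of October 2026. Revised in December
2026 as ``Monitoring costs and grant renewal.''

\bibitem[Abreu and Gul(2000)]{AG2000}
Abreu, D. and F. Gul (2000). Bargaining and reputation.
\emph{Econometrica} 68, 85--117.

\bibitem[Achim and Knoepfle(2025)]{AK2025}
Achim, P. and J. Knoepfle (2025). The tension between trust and
oversight in long-term relationships. Working paper.

\bibitem[Ball and Knoepfle(2023)]{BK2023}
Ball, I. and J. Knoepfle (2023). Should the timing of inspections be
predictable? Working paper.

\bibitem[Bar-Isaac and Deb(2021)]{BD2021}
Bar-Isaac, H. and J. Deb (2021). Reputation with opportunities for
coasting. \emph{Journal of the European Economic Association} 19,
200--236.

\bibitem[Barlow et~al.(1963)]{BHP1963}
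Barlow, R. E., L. C. Hunter, and F. Proschan (1963). Optimum checking
procedures. \emph{Journal of the Society for Industrial and Applied
Mathematics} 11, 1078--1095.

\bibitem[Cr\'emer(1995)]{Cremer1995}
Cr\'emer, J. (1995). Arm's length relationships. \emph{Quarterly Journal
of Economics} 110, 275--295.

\bibitem[Cripps and Thomas(1997)]{CT1997}
Cripps, M. W. and J. P. Thomas (1997). Reputation and perfection in
repeated common interest games. \emph{Games and Economic Behavior} 18,
141--158.

\bibitem[Dalang and Shiryaev(2015)]{DS2015}
Dalang, R. C. and A. N. Shiryaev (2015). A quickest detection problem
with an observation cost. \emph{Annals of Applied Probability} 25,
1475--1512.

\bibitem[Diamond(1982)]{Diamond1982}
Diamond, H. (1982). Minimax policies for unobservable inspections.
\emph{Mathematics of Operations Research} 7, 139--153.

\bibitem[Ekmekci et~al.(2022)]{EGMSW2022}
Ekmekci, M., L. Gorno, L. Maestri, J. Sun, and D. Wei (2022). Learning
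from manipulable signals. \emph{American Economic Review} 112,
3995--4040.

\bibitem[Ekstr\"om et~al.(2022)]{ELO2022}
Ekstr\"om, E., K. Lindensj\"o, and M. Olofsson (2022). How to detect a
salami slicer: A stochastic controller-and-stopper game with unknown
competition. \emph{SIAM Journal on Control and Optimization} 60,
545--574.

\bibitem[Glicksberg(1952)]{Glicksberg1952}
Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed
point theorem, with application to Nash equilibrium points.
\emph{Proceedings of the American Mathematical Society} 3, 170--174.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded
random variables. \emph{Journal of the American Statistical Association}
58, 13--30.

\bibitem[Keller(1974)]{Keller1974}
Keller, J. B. (1974). Optimum checking schedules for systems subject to
random failure. \emph{Management Science} 21, 256--260.

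\bibitem[Kreps and Wilson(1982)]{KW1982}
Kreps, D. M. and R. Wilson (1982). Reputation and imperfect information.
\emph{Journal of Economic Theory} 27, 253--279.

\bibitem[Lukyanov(2026)]{Lukyanov2026}
Lukyanov, G. (2026). Audit silence and the capacity trap.
arXiv:2509.04035, version of September 2026.

\bibitem[Rahman(2012)]{Rahman2012}
Rahman, D. (2012). But who will monitor the monitor? \emph{American
Economic Review} 102, 2767--2797.

\bibitem[Rothenstein and Zamir(2002)]{RZ2002}
Rothenstein, D. and S. Zamir (2002). Imperfect inspection games over
time. \emph{Annals of Operations Research} 109, 175--192.

\bibitem[Sobel(1985)]{Sobel1985}
Sobel, J. (1985). A theory of credibility. \emph{Review of Economic
Studies} 52, 557--573.

\bibitem[Varas et~al.(2020)]{VMS2020}
Varas, F., I. Marinovic, and A. Skrzypacz (2020). Random inspections and
periodic reviews: Optimal dynamic monitoring. \emph{Review of Economic
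Studies} 87, 2893--2937.

\bibitem[Wald(1945)]{Wald1945}
Wald, A. (1945). Sequential tests of statistical hypotheses.
\emph{Annals of Mathematical Statistics} 16, 117--186.

\end{thebibliography}
\end{document}
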